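# A Golden Ratio Conjugate Gradient Method and the Optimal Complexity Exponent of Continuous Formulas on Nearly Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many formulas for the conjugate parameter are globally convergent, but little is known about how fast the best one can be. This paper determines the optimal complexity exponent in the following setting. The line search is exact, the initial descent direction and the dimension are arbitrary, and the objective is a quadratic with eigenvalues in $[m,\kappa m]$ plus a convex term of curvature at most $\eta m$, where $\eta>0$ is fixed. Let $\varphi$ be the golden ratio. A parameter-free spectral conjugate gradient method is given that halves the error within $O(\kappa^{1/\varphi}(\log\kappa)^{1/\varphi^2})$ iterations. Conversely, every continuous scale-invariant formula in the inner products of $g_k,g_{k-1},d_{k-1}$ needs $\Omega(\kappa^{1/\varphi})$ iterations for arbitrarily large values of $\kappa$. The optimal exponent is therefore $1/\varphi=0.618\ldots$, while the FR, PRP, RMIL and NRMIL methods need $\Omega(\kappa)$ iterations. Under the usual assumptions, the new method is also globally convergent for nonconvex functions with Armijo or Wolfe line search.

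**Key words:** spectral conjugate gradient method; iteration complexity; lower bound; golden ratio; global convergence

We study the problem
$$\min f(x),\quad x\in\mathbf R^n,$$
where $f$ is continuously differentiable. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A conjugate gradient (CG) method generates
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1),\tag{1}$$
with $\alpha_k$ found by a line search. The classical conjugate parameters [1] are
$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad \beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad \beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad \beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

Many alternatives have followed. Wei et al. [2] introduced the VPRP formula, and Huang and Lin [3] its modification NPRP. Rivaie et al. [4] took $\beta_k^{\rm RMIL}=g_k^Ty_{k-1}/\|d_{k-1}\|^2$. Birgin and Martínez [5] multiplied $g_k$ in (1) by a spectral quotient, and Gao et al. [6] gave a hybrid spectral method, HSCG. Huang, Gao and Zhang [7] combined these ideas in
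$$\beta_k^{\rm NRMIL}=\frac{\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}|g_k^Tg_{k-1}|}{\mu|g_k^Td_{k-1}|+\|d_{k-1}\|^2},\qquad\mu>1,$$
used with the direction
$$d_k=-\Big(1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}\Big)g_k+\beta_kd_{k-1}.\tag{2}$$
They proved global convergence, and asked how the start and the parameter $\mu$ affect the speed. Behind this lies a question common to all these papers: how fast can any formula for $\beta_k$ be?

On a quadratic with condition number $\kappa$, the classical methods with exact line search and $d_0=-g_0$ halve the error in $O(\sqrt\kappa)$ iterations. A nonlinear run, however, reaches the nearly quadratic region around a minimizer with some other direction. Crowder and Wolfe [8] and Powell [9] showed that finite termination is then usually lost. Das Gupta et al. [10] found strongly convex examples on which FR and PRP do no better than steepest descent. Kuruzov et al. [11] showed that the plane-search form of CG is not accelerated even on functions that are quadratic near the minimizer. Accelerated rates can be recovered by storing more information [11, 12]. The lower bound of Ma and Zhang [13] for momentum methods concerns predetermined coefficients and does not apply to CG formulas.

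To compare all formulas, we use three definitions. The line search in them is exact, so (2) reduces to (1).

**Definition 1** For $\kappa\ge1$ and $\eta>0$, the class $\mathcal F(\kappa,\eta)$ of *nearly quadratic functions* consists of all
$$f(x)=\tfrac12x^TAx+\psi(x),$$
in any dimension, such that for some $m>0$ the symmetric matrix $A$ satisfies $mI\preceq A\preceq\kappa mI$, and $\psi$ is convex with an $\eta m$-Lipschitz gradient.

These classes contain least squares problems with a well-conditioned regularizer. Also, for every $\eta>0$, a $C^2$ function agrees with such an $f$ near a nondegenerate minimizer, as one sees by cutting off its Taylor remainder.

Suppose $g_{k-1}^Td_{k-1}=-\|g_{k-1}\|^2$ and $g_k^Td_{k-1}=0$. Then the inner products of $g_k,g_{k-1},d_{k-1}$ are determined, up to a common factor, by
$$r_k=\frac{\|g_k\|}{\|g_{k-1}\|},\qquad S_{k-1}=\sin\angle(d_{k-1},-g_{k-1}),\qquad c_k=\cos\angle(g_k,g_{k-1}).$$

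**Definition 2** A *continuous formula* is a rule $\beta_k=B(r_k,S_{k-1},c_k)$, where $B$ is a continuous real function on $\{r>0,\ |c|\le S<1\}$.

No sign condition is imposed. The formulas named above are of this kind (the method of [5] becomes HS after rescaling $d_k$). So are their hybrids formed with maxima, minima and absolute values.

**Definition 3** The *halving time* $H_B(\kappa,\eta)$ is the supremum of the least $k$ with $f(x_k)-f^*\le\frac12(f(x_0)-f^*)$, where $f^*=\min f$. The supremum is over all $f\in\mathcal F(\kappa,\eta)$, all $x_0$, and all descent directions $d_0$, scaled so that $g_0^Td_0=-\|g_0\|^2$.

Let $\varphi=(1+\sqrt5)/2$. The main result, proved in Theorems 3 and 4, is that for every $\eta>0$
$$\min_B\ \limsup_{\kappa\to\infty}\frac{\log H_B(\kappa,\eta)}{\log\kappa}=\frac1\varphi,\tag{3}$$
where $B$ ranges over all continuous formulas. The minimum is attained by
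$$\beta_k^{\rm GR}=(1-\omega_k^\varphi)\,\beta_k^{\rm FR},\qquad \omega_k=\min\Big\{1,\max\Big\{0,\frac{g_k^T(g_k+g_{k-1})}{2\|g_k\|^2}\Big\}\Big\}.\tag{4}$$
We call (2) with (4) the GR (golden ratio) method. Like NRMIL, it damps the FR parameter by comparing consecutive gradients. When $g_k=-g_{k-1}$, however, NRMIL discards the old direction, whereas GR keeps all of it.

## 1 GR method and its descent property

**Step 0:** Choose $0<\sigma_1<\sigma_2<1$, $\rho,\delta_1\in(0,1)$ and $\delta_2>0$. Choose $x_0$ and $d_0$ with $g_0^Td_0=-\|g_0\|^2$, for example $d_0=-g_0$. Set $k=0$.

**Step 1:** Stop if $g_k=0$. If $k\ge1$, form $d_k$ from (2) and (4).

**Step 2:** Find $\alpha_k$ by one of the following rules.

1) Exact line search: $\alpha_k$ minimizes $f(x_k+\alpha d_k)$ over $\alpha\ge0$, assuming that a minimizer exists.

2) Armijo line search: $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with
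$$f(x_k+\alpha d_k)\le f(x_k)+\delta_1\alpha g_k^Td_k-\delta_2\alpha^2\|d_k\|^2.$$

3) Wolfe line search:
$$f(x_k+\alpha_kd_k)\le f(x_k)+\sigma_1\alpha_kg_k^Td_k,\qquad \nabla f(x_k+\alpha_kd_k)^Td_k\ge\sigma_2g_k^Td_k.$$

**Step 3:** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 1.

We use the notation
$$h_k=1-\omega_k^\varphi,\qquad t_k=-\frac{g_k^Tg_{k-1}}{\|g_k\|^2},\qquad V_k=\frac{\|d_k\|^2}{\|g_k\|^4}.$$
Thus $\omega_k$ is the projection of $(1-t_k)/2$ onto $[0,1]$.

**Theorem 1** For any line search, the GR method satisfies $g_k^Td_k=-\|g_k\|^2$. For $k\ge1$,
$$0\le h_k\le\min\Big\{1,\frac{\|y_{k-1}\|}{\|g_k\|}\Big\},\qquad V_k\le h_k^2V_{k-1}+\frac1{\|g_k\|^2},\tag{5}$$
and the last relation is an equality under exact line search.

**Proof** By (2), $d_k+g_k$ is $\beta_k$ times the component of $d_{k-1}$ orthogonal to $g_k$. This gives the descent identity and the statements on $V_k$.

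If $|t_k|\le1$, then $h_k\le\varphi(1-\omega_k)\le1+t_k$. Also $h_k=1$ for $t_k>1$, and $h_k=0$ for $t_k<-1$. In every case $h_k\le|1+t_k|=|g_k^Ty_{k-1}|/\|g_k\|^2$. □

## 2 The global convergence of GR method

This section follows the standard argument of [7, 14] and does not use convexity.

**Assumption 1** $f$ is bounded below on $\Omega=\{x:f(x)\le f(x_0)\}$.

**Assumption 2** $\nabla f$ is Lipschitz continuous on $\Omega$, with constant $M>0$.

**Lemma 1** Under Assumptions 1 and 2, each line search in Step 2 gives $\sum_k1/V_k<\infty$.

**Proof** Let $\tau=\|g_k\|^2/\|d_k\|^2\le1$. The ray $x_k+\alpha d_k$ stays in $\Omega$ up to the first zero of the directional derivative. Until then, that derivative is at most $-\|g_k\|^2(1-M\alpha/\tau)$. Hence
$$f(x_k+\alpha d_k)\le f(x_k)-\alpha\|g_k\|^2\Big(1-\frac{M\alpha}{2\tau}\Big),\qquad 0\le\alpha\le\tau/M.$$
So the exact search decreases $f$ by at least $1/(2MV_k)$. The Armijo test holds for all $\alpha\le(1-\delta_1)\tau/(M+\delta_2)$, and the second Wolfe condition forces $\alpha_k\ge(1-\sigma_2)\tau/M$. In each case $f(x_k)-f(x_{k+1})\ge T/V_k$ for a constant $T>0$. Summation proves the lemma. □

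**Theorem 2** Under Assumptions 1 and 2, the GR method with any line search in Step 2 either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.

**Proof** If $\|g_k\|\ge\varepsilon>0$ for all $k$, then (5) gives $V_k\le V_0+k/\varepsilon^2$. This is incompatible with Lemma 1. □

## 3 The complexity of GR method

From now on the line search is exact, and $C$ denotes positive constants that depend only on $\eta$. Put
$$\Delta_k=\alpha_k\|g_k\|^2=s_k^Ty_k.$$

**Lemma 2** For $f\in\mathcal F(\kappa,\eta)$ and any formula,
$$\frac{\Delta_k}{2(1+\eta)}\le f(x_k)-f(x_{k+1})\le\Delta_k.$$

**Proof** The right inequality is convexity. Since $g_{k+1}^Ts_k=0$ and $\psi$ is convex, the decrease is at least $\frac12s_k^TAs_k$. Finally, $\Delta_k\le s_k^TAs_k+\eta m\|s_k\|^2\le(1+\eta)s_k^TAs_k$. □

Fix $f\in\mathcal F(\kappa,\eta)$ with $\kappa\ge2$ and minimizer $x^*$, and run the GR method. After rescaling $f$ and $x$, we may assume $m=1$ and $f(x_0)-f^*=1$. Then $f$ is 1-strongly convex, and its gradient has Lipschitz constant $L=\kappa+\eta$.

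Suppose $f(x_k)-f^*>1/2$ for all $k\le\bar k$. Our aim is to bound $\bar k$. For these $k$,
$$1\le\|g_k\|^2\le2L,\qquad\|x_k-x^*\|^2\le2,\qquad g_k^T(x_k-x^*)\ge\tfrac12.\tag{6}$$
We have $\|s_k\|^2=\Delta_k^2V_k$. Strong convexity and cocoercivity of the gradient therefore give
$$1/L\le\Delta_kV_k\le1,\qquad\|y_k\|^2\le L\Delta_k.\tag{7}$$
Together with (5) and (6), this shows that $V_k\le L+1$ for $1\le k\le\bar k$, whatever $d_0$ is.

Call an interval $I\subset\{1,\dots,\bar k-1\}$ a *block* if
$$\sum_{k\in I}\Delta_k\le\varepsilon_0:=\frac1{1280(1+\eta)}.$$
By Lemma 2, $\sum_{k<\bar k}\Delta_k\le1+\eta$. Taking maximal blocks from left to right, we split $\{1,\dots,\bar k-1\}$ into at most $C$ blocks and $C$ single indices. It thus suffices to bound the length of a block. For an interval $I$, let $I'$ denote $I$ without its first element.

**Lemma 3** Every block $I$ splits into an initial interval $I_1$ and a final, possibly empty, interval $I_2$ such that
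$$\sum_{k\in I_1'}\omega_k^\varphi\le\log(20L),\qquad V_k\le10\quad(k\in I_2).$$

**Proof** Let $W_k=-d_k^T(x_{k+1}-x^*)/\|g_k\|^2$ and $Z_k=V_k-2W_k$. By (6),
$$|Z_k-V_k|\le2\sqrt{2V_k}\le V_k/2+4.$$
Hence $V_k\le2Z_k+8$ and $Z_k\le5L$. By (1),
$$W_k=h_kW_{k-1}+\frac{g_k^T(x_k-x^*)}{\|g_k\|^2}-\Delta_kV_k.$$
With (5), (6) and $h_k^2\le h_k$, this gives $Z_k\le h_kZ_{k-1}+2\Delta_kV_k$. So $Z_k^+=\max\{Z_k,0\}$ satisfies
$$(1-4\Delta_k)Z_k^+\le h_kZ_{k-1}^++16\Delta_k.$$

Let $\Pi_k$ be the product of $h_j$ over $j\in I'$ with $j\le k$. Since $\prod_{j\in I}(1-4\Delta_j)\ge1/2$, iteration gives $Z_k^+\le10L\Pi_k+32\varepsilon_0$. Therefore $V_k\le20L\Pi_k+9$. Now take $I_1=\{k\in I:\Pi_k>1/(20L)\}$ and use $h_j\le\exp(-\omega_j^\varphi)$. □

The next lemma uses an almost increasing quantity, in the spirit of Akaike's analysis of steepest descent [15].

**Lemma 4** $\sum_{k\in I_2'}\omega_k^{1+\varphi}\le C\log\kappa$.

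**Proof** Put $J_k=-g_{k+1}^Tg_k/\Delta_k$. By (6) and (7), $|J_k|\le20L^2$ on $I_2$. Fix $k\in I_2'$ and let $R=\|g_k\|^2/\Delta_{k-1}\ge1$. Then $J_{k-1}=Rt_k$. From (1) and exactness,
$$g_{k+1}^Tg_k=\beta_kd_{k-1}^Ty_k=h_kR\,s_{k-1}^Ty_k,\qquad s_k^Ty_{k-1}=-\Delta_k(t_k+\omega_k^\varphi).$$

Let $e_k=(s_k^Ty_{k-1}-s_{k-1}^Ty_k)/\Delta_k$. The symmetric matrix $A$ does not contribute to $e_k$, so
$$|e_k|\le\frac{2\eta\|s_k\|\|s_{k-1}\|}{\Delta_k}=2\eta\Delta_{k-1}\sqrt{V_kV_{k-1}}\le20\eta\Delta_{k-1}.$$
In particular $\sum_{k\in I_2'}|e_k|\le1/64$. The identities above say that $J_k=Rt'$, where
$$t'=h_k(t_k+\omega_k^\varphi+e_k).$$
If $|t_k|\le1$, then
$$t'-t_k=\omega_k^\varphi(2\omega_k-\omega_k^\varphi)+h_ke_k\ge\omega_k^{1+\varphi}-|e_k|.$$
If $t_k>1$, then $\omega_k=0$ and $t'=t_k+e_k$. If $t_k<-1$, then $\omega_k=1$ and $t'=0$.

We claim that
$$\operatorname{arsinh}J_k-\operatorname{arsinh}J_{k-1}\ge\tfrac12\omega_k^{1+\varphi}-5|e_k|.\tag{8}$$
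The derivative of $t\mapsto\operatorname{arsinh}(Rt)$ is $(R^{-2}+t^2)^{-1/2}$. It is at least $1/2$ on $[-1,1]$ and at most $4$ on $[1/4,\infty)$.

If $\omega_k^{1+\varphi}>|e_k|$, then $[t_k,t']$ contains a subinterval of $[-1,1]$ of length $\omega_k^{1+\varphi}-|e_k|$, and (8) follows. Otherwise $\omega_k^3\le|e_k|\le1/64$, so $t_k\ge1/2$ and $t'\ge t_k-|e_k|\ge1/4$. The left side of (8) is then at least $-4|e_k|$, and (8) follows again. Summing (8) over $I_2'$ proves the lemma. □

**Theorem 3** For every $\eta>0$ and $\kappa\ge2$, the GR method with exact line search satisfies
$$H_{\rm GR}(\kappa,\eta)\le C\kappa^{1/\varphi}(\log\kappa)^{1/\varphi^2}.$$
Hence, on $\mathcal F(\kappa,\eta)$ and from any initial point and descent direction, it reduces $f-f^*$ by a factor $\varepsilon\le1/2$ within $C\kappa^{1/\varphi}(\log\kappa)^{1/\varphi^2}\log(1/\varepsilon)$ iterations.

**Proof** Let $I$ be a block of length $\ell\ge1$, and put $X=\ell^{1/\varphi^2}(\log\kappa)^{1/\varphi}$. The golden ratio satisfies
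$$1-\frac1\varphi=\frac1{1+\varphi}=\frac1{\varphi^2}.$$
So Lemmas 3 and 4 and Hölder's inequality give the same bound for two different sums:
$$\sum_{k\in I_1'}\omega_k\le CX,\qquad\sum_{k\in I_2'}\omega_k^\varphi\le CX.\tag{9}$$

Let $G=\{k\in I_1'\cup I_2':\omega_k\le1/4\}$. By the same lemmas, $G$ omits at most $C\log\kappa$ elements of $I$. For $k\in G$ we have $t_k\ge1-2\omega_k\ge1/2$, and hence $\|g_k\|\le\|y_{k-1}\|$. By (7),
$$\sum_{k\in G}\|g_k\|^2\le L.\tag{10}$$

We next bound the sum of the reciprocals. On $I_2'$, the equality in (5) gives
$$\sum_{k\in I_2'}\frac1{\|g_k\|^2}=\sum_{k\in I_2'}(V_k-h_k^2V_{k-1})\le10+20\sum_{k\in I_2'}\omega_k^\varphi\le CX.\tag{11}$$

Now let $k\in G\cap I_1'$. By (6), $g_{k-1}^T(x_k-x^*)\ge\frac12-\Delta_{k-1}\ge0$. Therefore
$$\frac1{2\|g_k\|}\le\Big(\frac{g_k}{\|g_k\|}+\frac{g_{k-1}}{\|g_{k-1}\|}\Big)^T(x_k-x^*)\le2\sqrt{1+c_k}.$$
Since $c_k=-r_kt_k$, we obtain
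$$\frac1{16\|g_k\|^2}\le1-r_kt_k\le-\log(r_kt_k)\le-\log r_k+4\omega_k.$$
The set $G\cap I_1'$ consists of at most $C\log\kappa$ intervals. On each of them, the sum of $-\log r_k$ telescopes and is at most $\frac12\log(2L)$. With (9) and (11), this yields
$$\sum_{k\in G}\frac1{\|g_k\|^2}\le C(X+\log^2\kappa).$$

By (10) and the Cauchy–Schwarz inequality, $|G|^2\le C\kappa(X+\log^2\kappa)$. As $\ell\le|G|+C\log\kappa$, the same bound holds for $\ell^2$ with a larger $C$. Since $2-1/\varphi^2=\varphi$, either $\ell\le C\sqrt\kappa\log\kappa$ or $\ell^\varphi\le C\kappa(\log\kappa)^{1/\varphi}$. Both imply the stated bound for $\ell$, and hence for $\bar k$.

The last assertion follows because each pair $(x_k,d_k)$ is itself an admissible start. □

## 4 The lower bound for all continuous formulas

A formula sees only three numbers. We show that every formula has a triple that it maintains, with an associated memory of about $1/(1-s)$ iterations. We then realize this triple on two different functions. A short memory is slow on the first, and a long memory is slow on the second.

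The classes $\mathcal F(\kappa,\eta)$ increase with $\kappa$ and $\eta$, so we may assume $\eta\le1$. Let $N\ge2$ be real, and fix $r=1-1/N$. For $|s|\le r$ and $|\gamma|\le1$, put
$$\xi=(1-\gamma)(1-s),\qquad\Phi(s,\gamma)=B(r,|s|,-s\gamma)-rs.$$

A *steady run* of type $(s,\gamma)$ and length $\ell$ consists of a function $f$, points $x_0,\dots,x_\ell$ and unit vectors $u_{-1},\dots,u_\ell$ such that
$$u_k^Tu_{k-1}=s,\qquad u_k^Tu_{k-2}=1-(1+s)\xi,\tag{12}$$
$$\nabla f(x_k)=r^k(u_k-su_{k-1}),\qquad x_{k+1}=x_k-\alpha_kr^ku_k,\tag{13}$$
where either $\alpha_k=1$ for all $k$, or $\alpha_k=r^{k+1}$ for all $k$. Self-similar runs of particular methods appear in [8, 11].

**Lemma 5** If $\Phi(s,\gamma)=0$, then the formula $B$, started at $x_0$ with $d_0=-u_0$, follows any steady run of type $(s,\gamma)$ with $f\in\mathcal F(\kappa,\eta)$. If the run has length $\ell\le N/2$, then $H_B(\kappa,\eta)\ge\ell/64$.

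**Proof** Put $d_k=-r^ku_k$. From (12) and (13),
$$-g_k^Td_k=\|g_k\|^2=r^{2k}(1-s^2),\qquad g_{k+1}^Td_k=0,\qquad d_k=-g_k+rs\,d_{k-1},$$
and $(r_k,S_{k-1},c_k)=(r,|s|,-s\gamma)$. The first claim follows by induction.

If $\ell\le N/2$, then $r^\ell\ge1/2$, so $\Delta_0/8\le\Delta_k\le\Delta_0$ for $k<\ell$. By Lemma 2, $f(x_0)-f^*\ge\ell\Delta_0/32$, while each of these steps decreases $f$ by at most $\Delta_0$. □

Two of our constructions start from a probability measure $\nu$ on $[0,\pi]$ with
$$\int(1+\cos\vartheta)\,d\nu=1+s,\qquad2\int\sin^2\vartheta\,d\nu=(1+s)\xi.\tag{14}$$
Regard the complex space $L^2(\nu)$ as a real Hilbert space, with inner product $\operatorname{Re}\int F\bar G\,d\nu$. Put
$$u_k=e^{ik\vartheta},\qquad x_k=\frac{r^ke^{ik\vartheta}}{1-re^{i\vartheta}},\qquad\Lambda=(1-re^{i\vartheta})(1-se^{-i\vartheta}).\tag{15}$$
Then (12) holds, $x_{k+1}=x_k-r^ku_k$, and $r^k(u_k-su_{k-1})=\Lambda x_k$. Moreover,
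$$\operatorname{Re}\Lambda=(1-r)(1-s)+(r+s)(1-\cos\vartheta),\qquad\operatorname{Im}\Lambda=-(r-s)\sin\vartheta.$$

**Lemma 6** There are infinite steady runs on quadratics, with $f(x_k)=r^{2k}f(x_0)$ and $f^*=0$, of the following types:

(a) type $(s,1)$, in $\mathbf R^2$, with condition number $\dfrac{(1+r)(1+s)}{(1-r)(1-s)}$;

(b) type $(r,\gamma)$ with $\gamma<1$, in dimension at most three, with condition number at most $\dfrac{(1+r)^2}{(1-r)^2+r\xi}$.

**Proof** For (a), give $\nu$ the masses $(1+s)/2$ at $0$ and $(1-s)/2$ at $\pi$. For (b), define $\vartheta_0$ by $\cos\vartheta_0=1-\xi/2\ge r$. Give it the mass $(1+r)/(1+\cos\vartheta_0)$, and put the rest at $\pi$.

In both cases (14) holds and $\Lambda$ is real on the support of $\nu$, so we take $f(x)=\frac12\langle x,\Lambda x\rangle$. All vectors in (15) are real at $0$ and $\pi$, which gives the dimensions. □

The next construction is the one on which a short memory is slow. Its weight function is of a kind known from $q$-orthogonal polynomials on the circle [16]; all the properties needed are proved here.

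**Lemma 7** Let $N\ge8/\eta$. There is a continuous function $\gamma(s)$ on $[0,r]$, with $\gamma(r)\le1/2$, for which
$$\frac1{4N}\le\xi\le\frac{2(1-s)}{1+s}.\tag{16}$$
For $0\le s\le r^2$, there is a steady run of type $(s,\gamma(s))$ and length $\ell=\lfloor\eta N/2\rfloor-1$ with $f\in\mathcal F(8N/(1-s),\eta)$.

**Proof** Let $0\le s\le r^2$. Note that $\ell\ge3$ and $r^{-\ell-1}\le1+\eta\le2$.

*The quadratic part.* The functions
$$Q(z)=\prod_{j\ge0}\frac{1+r^{j+2}z}{1+sr^jz},\qquad P(z)=(1+rz)Q(z)$$
are analytic in $|z|<r^{-2}$ and satisfy $P(rz)=(1+sz)Q(z)$. Let $[\,\cdot\,]$ denote the mean over the unit circle. On the space $\mathcal P$ of real polynomials of degree at most $\ell+1$, define
$$\langle F,G\rangle=[\,F(z)G(1/z)\,Q(z)Q(1/z)\,],$$
and define the operator $A_1$ by
$$\langle A_1F,G\rangle=[\,(1+rz)(1+s/z)F(z/r)\,G(1/z)\,Q(z)Q(1/z)\,].$$
Then
$$A_1z^j=r^{-j}\big(rz^{j+1}+(1+rs)z^j+sz^{j-1}\big),\qquad1\le j\le\ell.\tag{17}$$

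The integrand defining $A_1$ equals $P(z)F(z/r)\,P(r/z)G(1/z)$. Moving the contour to $|z|=\sqrt r$ gives
$$\langle A_1F,G\rangle=[\,\tilde F(z)\tilde G(1/z)\,],\qquad\tilde F(z)=P(\sqrt r\,z)F(z/\sqrt r).$$
Hence $A_1$ is symmetric. The mean square of an analytic function over a circle increases with the radius. So
$$\langle A_1F,F\rangle\ge[\,|\tilde F(\sqrt r\,z)|^2]=[\,|(1+sz)QF|^2]\ge(1-s)^2\langle F,F\rangle.$$
With $F^*(z)=z^{\ell+1}F(1/z)$, the same fact gives
$$\langle A_1F,F\rangle=r^{-\ell-1}[\,|(PF^*)(\sqrt r\,z)|^2]\le2[\,|PF|^2]\le8\langle F,F\rangle.$$

*The type.* Let $b_1,b_2$ be the means of $\cos\vartheta$ and $\cos2\vartheta$ for the probability density proportional to $|Q(e^{i\vartheta})|^2$. They are continuous in $s$. For $0\le a'<a<1$, the ratio $|1+ae^{i\vartheta}|^2/|1+a'e^{i\vartheta}|^2$ strictly increases with $\cos\vartheta$. Thus $b_1>0$ when $s<r^2$. When $s=r^2$, we have $Q=1$ and $b_1=b_2=0$.

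By (17), the relation $\langle A_1z,z^2\rangle=\langle z,A_1z^2\rangle$ rearranges to
$$r(1-s)(1-b_2)=(1-r)\big(r+s+(1+rs)b_1\big).$$
Hence $(1-s)(1-b_2)\ge1/N$. Set $b_1=b_2=0$ for $r^2<s\le r$, where this inequality holds trivially. Define $\gamma(s)$ on $[0,r]$ by
$$(1-\gamma(s))(1+s)=\frac{1-b_2}{1+b_1}.$$
Then $\gamma$ is continuous, (16) holds, and $\gamma(r)=r/(1+r)\le1/2$.

*The run.* For $s\le r^2$, let $p=(s+b_1)/(1+b_1)\in(0,1)$. In $\mathbf R\times\mathcal P$, put
$$u_k=\big(\sqrt p,\ (-1)^k\sqrt{1-p}\;z^{k+1}/\|1\|\big),\qquad g_k=r^k(u_k-su_{k-1}),\qquad\alpha_k=r^{k+1}.$$
These $u_k$ are unit vectors satisfying (12). Choose $x_0$ so that $A_1$ maps its second component to that of $g_0$, and let $x_{k+1}=x_k-\alpha_kr^ku_k$. By (17), $A_1$ maps the second component of $x_k$ to that of $g_k$ for every $k\le\ell$.

Let $m=(1-r)(1-s)$. In the first component, the ratio of $g_k-g_{k+1}$ to $x_k-x_{k+1}$ is $mr^{-k-1}\in[m,(1+\eta)m]$. These data are therefore interpolated by a piecewise linear derivative $f_0'$ with slopes in that interval. Take
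$$f(t,F)=f_0(t)+\tfrac12\langle A_1F,F\rangle.$$
Since $mI\preceq A_1\preceq8I$, this function belongs to $\mathcal F(8/m,\eta)$. □

For the last construction we use the interpolation theorem of Wells [17], which also follows from [18, Theorem 4]. Suppose that finitely many triples $(z_j,v_j,\chi_j)$ in a Euclidean space satisfy, for all $i,j$,
$$\Big|\chi_j-\chi_i-\tfrac12\langle v_i+v_j,z_j-z_i\rangle\Big|\le\frac M4\|z_j-z_i\|^2-\frac1{4M}\|v_j-v_i\|^2.\tag{18}$$
Then some function $\chi$ with $M$-Lipschitz gradient has $\chi(z_j)=\chi_j$ and $\nabla\chi(z_j)=v_j$ for all $j$.

**Lemma 8** There is $\varepsilon\in(0,1/16]$, depending only on $\eta$, with the following property. If $0\le s\le r$ and
$$\frac{(1-s)^2}{\varepsilon}\le\xi\le\frac{2(1-s)}{1+s},$$
then there is a steady run of type $(s,\gamma)$ and length $\ell=\lfloor\varepsilon/(1-s)\rfloor$ with $f\in\mathcal F(128/\xi,\eta)$.

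**Proof** The hypotheses give $1-s\le2\varepsilon$, $\xi\le1/4$, $r+s\ge1$ and $r^\ell\ge1/2$.

*The measure.* For $0<a\le\pi/4$, consider the mean of $2(1-\cos\vartheta)$ over $[a,2a]$ with weight $(1+\cos\vartheta)|1-re^{i\vartheta}|^2$. It is continuous in $a$ and lies in $[a^2/2,4a^2]$. So we can choose $a$ for which it equals $\xi$. Then $\xi\le4a^2$ and $1-s\le2\sqrt\varepsilon\,a$.

On $[a,2a]$, give $\nu$ a density proportional to $|1-re^{i\vartheta}|^2$, scaled so that the first equation in (14) holds. The second then holds by the choice of $a$. Since $1-\cos\vartheta\le\sin^2\vartheta$ on this interval, the mass used is at most
$$\frac{1+s}2+\frac{(1+s)\xi}4\le1.$$
Put the remaining mass at $\pi$. This does not affect (14).

Take $u_k,x_k,\Lambda$ from (15). Let $A_0$ and $K$ be multiplication by $\operatorname{Re}\Lambda$ and $i\operatorname{Im}\Lambda$. The operator $A_0$ is symmetric, with spectrum in $[a^2/4,4]$. The operator $K$ is skew-symmetric, vanishes on the atom at $\pi$, and satisfies
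$$\|K\|\le2(1-s)a\le4\sqrt\varepsilon\,a^2,\qquad\|K\|\,\ell a\le2\varepsilon a^2.\tag{19}$$
It remains to realize the vectors $Kx_k$ as gradients of a function of small curvature.

*Separation of the points.* Let $z_k$ equal $x_k$ on $[a,2a]$ and $0$ at $\pi$. For $0\le i<j\le\ell$ and $l=j-i$,
$$\|z_j-z_i\|^2=\|z_0\|^2r^{2i}\Big((1-r^l)^2+\frac{2r^l}a\int_a^{2a}(1-\cos l\vartheta)\,d\vartheta\Big).$$
Here $1-r^l\le\min\{1,la\}$. The mean of $1-\cos l\vartheta$ over $[a,2a]$ lies between $1-|\sin(la/2)|/(la/2)$ and $2\min\{1,la\}^2$. Consequently $\|z_j-z_i\|$ lies between two absolute positive multiples of $\|z_0\|\min\{1,la\}$. For an absolute constant $C_0$ and $i\le k<j$, it follows that
$$\|z_k-z_i\|\le C_0\|z_j-z_i\|,\qquad\|z_{k+1}-z_k\|\le C_0\max\{a,1/l\}\|z_j-z_i\|.$$

*Interpolation.* Put $v_k=Kz_k$, $\chi_0=0$ and $\chi_{k+1}=\chi_k+\langle Kz_k,z_{k+1}\rangle$. By skew-symmetry and (19), the left side of (18) is
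$$\Big|\sum_{k=i}^{j-1}\langle K(z_k-z_i),z_{k+1}-z_k\rangle\Big|\le C_0^2\|K\|\max\{la,1\}\|z_j-z_i\|^2\le4C_0^2\sqrt\varepsilon\,a^2\|z_j-z_i\|^2.$$
Let $M=\eta a^2/16$. If $\varepsilon$ is small enough in terms of $\eta$, the last expression is at most $\frac M8\|z_j-z_i\|^2$, and $\|K\|\le M/2$. Then (18) holds.

We obtain $\chi$ on the span of the $z_k$ and $v_k$, and extend it by composing with the orthogonal projection onto that span. The function
$$f(x)=\tfrac12\langle x,(A_0-MI)x\rangle+\Big(\chi(x)+\tfrac M2\|x\|^2\Big)$$
satisfies $\nabla f(x_k)=\Lambda x_k$. Put $m=a^2/8$. Then $mI\preceq A_0-MI\preceq4I$, and the bracket is convex with a gradient of Lipschitz constant $2M=\eta m$. Also $4/m\le128/\xi$.

Finally, restrict $f$ to the finite-dimensional span of the $x_k$ and $u_k$. This span contains the gradients $\Lambda x_k$, so they are unchanged. □

**Theorem 4** For every $\eta>0$ there are constants $C$ and $\kappa_0$ such that, with exact line search, every continuous formula $B$ and every $\kappa\ge\kappa_0$ satisfy
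$$H_B(\kappa,\eta)\ge\kappa^{1/\varphi}/C\qquad\text{or}\qquad H_B(\kappa^\varphi,\eta)\ge\kappa/C.$$
In particular, $\limsup_{\kappa\to\infty}H_B(\kappa,\eta)/\kappa^{1/\varphi}\ge1/C$, and (3) holds.

**Proof** Let $N=\kappa/512$ be large in terms of $\eta$.

*Case 1: $|B(r,r,r)|>r^2$.* Take $f(x)=\frac12\|x\|^2$ on $\mathbf R^2$. Then $g_{k+1}$ is the component of $g_k$ orthogonal to $d_k$, so $r_{k+1}=c_{k+1}=S_k$. One iteration multiplies $\tan\angle(d_k,-g_k)$ by $|B(S_k,S_k,S_k)|/S_k^2$.

If $|B(S,S,S)|=S^2$ for some $S\in(r,1)$, start with $S_0=S$. Otherwise continuity gives $|B(S,S,S)|>S^2$ throughout $[r,1)$, and we start with $S_0=r$. Either way $S_k\ge r$ for all $k$. Hence $f(x_k)\ge r^{2k}f(x_0)$, and $H_B(\kappa,\eta)\ge N/4$.

*Case 2: $|B(r,r,r)|\le r^2$.* Then
$$\Phi(-r,1)=B(r,r,r)+r^2\ge0\ge B(r,r,r)-r^2=\Phi(r,-1).$$
Follow in turn the three arcs
$$\{(s,1):-r\le s\le0\},\qquad\{(s,\gamma(s)):0\le s\le r\},\qquad\{(r,\gamma):\gamma(r)\ge\gamma\ge-1\}.$$
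Since $\Phi(0,\gamma)$ does not depend on $\gamma$, the function $\Phi$ varies continuously along them. It therefore has a zero $(s,\gamma)$. We apply Lemma 5 in each of the possible situations.

- If the zero lies on the first or third arc, Lemma 6 gives an infinite steady run with condition number at most $16N$. So $H_B(\kappa,\eta)\ge\lfloor N/2\rfloor/64$.
- If it lies on the second arc and $1-s\le N^{-1/\varphi}$, then Lemma 8 applies for large $N$, by (16) and $2/\varphi>1$. The run has length between $N^{1/\varphi}/C$ and $N/2$, and $128/\xi\le\kappa$. So $H_B(\kappa,\eta)\ge\kappa^{1/\varphi}/C$.
- If it lies on the second arc and $1-s>N^{-1/\varphi}$, then $s\le r^2$ for large $N$. Lemma 7 gives a run of length between $N/C$ and $N/2$, and
$$\frac{8N}{1-s}\le8N^{1+1/\varphi}=8N^\varphi\le\kappa^\varphi.$$
So $H_B(\kappa^\varphi,\eta)\ge\kappa/C$.

This proves the alternative. Since (4) is a continuous formula, Theorem 3 now gives (3). □

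**Remark** Arbitrary initial directions do arise from the standard start. Suppose $B(r,0,0)=br^2$ for all $r>0$, with a constant $b>0$. This holds for every formula named in this paper.

Given $f\in\mathcal F(\kappa,\eta)$, $x_0$ and $d_0\ne-g_0$, put $e=d_0+g_0$ and $\bar d=b\|g_0\|^2e/\|e\|^2$. Since $\bar d\perp g_0$, strong convexity gives a point $\bar x=x_0-t\bar d$, $t>0$, with $\nabla f(\bar x)^T\bar d=-\|\bar d\|^2$. Then $v=-\bar d-\nabla f(\bar x)$ is orthogonal to $\bar d$.

Add to $f$ the function $v^T(x-\bar x)$ multiplied by a smooth cutoff that equals one at $\bar x$ and is supported in a small ball. The result need not be convex. It has gradient $-\bar d$ at $\bar x$ and the same level set $\{f\le f(x_0)\}$, and it agrees with $f$ on that set and on the line through $\bar x$ and $x_0$. From the standard start at $\bar x$, one iteration therefore produces exactly $(x_0,d_0)$, and the rest of the run is unchanged.

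## 5 Comparison with known methods

The methods compared numerically in [7] are far from the optimal exponent, already on quadratics. For the classical formulas, this is the phenomenon found in [8, 9].

**Theorem 5** Let $\kappa\ge32$ and let the line search be exact. For each method in Tab. 1, there are a quadratic of the stated dimension with condition number at most $\kappa$, an initial point and an initial descent direction such that $f(x_k)-f^*=r^{2k}(f(x_0)-f^*)$ for all $k$. In particular, each of these methods has halving time at least $\kappa/64$.

**Tab. 1 Slow runs of known methods**

| Method | Dimension | $r$ |
|---|---|---|
| FR, PRP, HS, DY, VPRP, NPRP, HSCG | 3 | $1-4/\kappa$ |
| NRMIL, for every $\mu$ | 2 | $1-6/\kappa$ |
| RMIL | 2 | $1-16/\kappa$ |

**Proof** The formulas in the first row satisfy $B(r,S,0)=r^2$, so $\Phi(r,0)=0$. Lemma 6(b) gives a run with condition number at most $4N$.

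For NRMIL, $B=r^2(1-|c|)(1-S^2)$, whatever $\mu$ is. Then $\Phi(s,1)$ is positive at $s=0$ and negative at $s=1/2$. At a zero, Lemma 6(a) gives condition number at most $6N$.

For RMIL, $B=(r^2-rc)(1-S^2)$, and $\Phi(s,1)$ changes sign on $[0,7/9]$. This gives condition number at most $16N$.

Take $N=\kappa/4$, $\kappa/6$ and $\kappa/16$, respectively. By Lemma 5 the methods follow these runs. The halving time is at least $N/4$, because $r^{2k}\ge1-2k/N$. □

## 6 Conclusions

With exact line search and an arbitrary initial descent direction, the best complexity exponent of a continuous CG formula on nearly quadratic functions is $1/\varphi$. No such formula recovers the exponent $1/2$ of linear CG. The GR formula attains $1/\varphi$ and keeps the descent and global convergence properties of NRMIL. In the same setting, the parameter $\mu$ has no effect on NRMIL, and a bad start costs that method $\Omega(\kappa)$ iterations per halving.

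The results have limits. A factor $(\log\kappa)^{1/\varphi^2}$ separates the two bounds. The lower bound holds at one of the two condition numbers $\kappa$ and $\kappa^\varphi$, and it uses $\eta>0$ and a dimension growing with $\kappa$. It does not cover iteration counters or discontinuous restart tests. The complexity of GR under inexact line search and its numerical performance remain to be studied.
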